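# A Short Proof of Asymptotic Optimality for Best Arm Identification with Fairness Constraints on Subpopulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zheng and Zhu (2023) showed that a Track-and-Stop algorithm finds the best arm satisfying subpopulation constraints with error probability at most $\delta$ and expected sample size asymptotic to the optimum $T^*(\mu)\ln(1/\delta)$. We give an elementary, self-contained proof, for the same algorithm and the same unbounded class of Gaussian models. The square root of the stopping statistic is a weighted distance. The triangle inequality and concavity show that the statistic grows at nearly the optimal rate after a random time with finite mean. This one estimate bounds the stopping time from both sides, and also gives almost sure and $L^1$ convergence. One Gaussian integral calibrates the threshold, with its original order $L\ln\ln t+\ln(K/\delta)$.

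## 1. Introduction

A decision maker who compares several policies through noisy observations needs to know how many observations a reliable choice requires. The question goes back to the work of Bechhofer (1954) on ranking and selection. In the bandit literature it is called best arm identification, and Garivier and Kaufmann (2016) answered it asymptotically with their Track-and-Stop algorithm.

Wu, Zheng and Zhu (2023), hereafter WZZ, introduced best arm identification with fairness constraints on subpopulations (BAICS). Here an arm may be selected only if its mean is nonnegative on each protected subpopulation. Their main result, Theorem 3, says that their algorithm is correct at the prescribed risk and attains the sample complexity lower bound asymptotically. Its proof imports a tracking lemma from Garivier and Kaufmann (2016), the optimality theorem of Degenne and Koolen (2019), and a threshold theorem of Kaufmann and Koolen (2021). The expanded treatment by Zhu, Wu and Zheng (2026) also relies on Degenne and Koolen.

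This note proves the theorem without importing any of these results. Its contributions are as follows.

- We obtain the limit of the expected stopping time from one two-sided estimate, (7) below. We need no continuity of the optimal weights, no convergence of the sampling proportions, and no bound on the means. The information-theoretic lower bound is not needed either.
- We calibrate an explicit threshold by a short computation. It is no larger than the threshold WZZ invoke, so their algorithm is covered.
- We include brief proofs of the lower bound and its explicit form, so that all three theorems of WZZ are treated here. We keep their numbering.

The closest earlier proof is that of Poiani, Bernasconi and Celli (2025). Like Degenne, Koolen and Ménard (2019), they follow the information that the weights collect rather than the weights themselves, and we take this idea from them. Xue et al. (2026, Appendix H) analyze a multi-objective problem directly, also starting from continuity and concavity of the information function and from one run shared by all risk levels. Tuynman and Degenne (2025) prove a stability estimate for $T^*$ related to our Lemma 1(ii). Integrable times after which estimates stay accurate appear in Chernoff (1959), Qin, Klabjan and Russo (2017), and Lattimore and Szepesvári (2020, Chapter 33). Our threshold uses the method of mixtures (Robbins 1970), with the product over cells and the reduction to few arms of Kaufmann and Koolen (2021). A similar sub-Gaussian threshold is given by Tuynman and Degenne. We claim no novelty for these tools individually. The contribution is the short argument built from them, which Section 5 compares with earlier ones.

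## 2. Setting and Formulation

There are $K\ge2$ arms and $L$ subpopulations, of which the first $M$ are constrained. Call a pair $a=(k,l)$ a *cell*, and let $d=KL$. A model is a vector $\mu\in\mathbb R^{d}$. Each cell $a$ carries its own independent sequence of i.i.d. $\mathcal N(\mu_a,1)$ variables. In round $t$ the algorithm chooses a cell $a_t$ using the past, and observes the next unused variable $X_t$ of that cell. After $t$ rounds, $N(t)$ is the vector of sample counts and $\hat\mu(t)$ is the vector of sample means.

Given $q\in\mathbb R^L$, arm $k$ has *quality* $\mu_k=\sum_l q_l\mu_{k,l}$. It is *feasible* if $\mu_{k,l}\ge0$ for all $l\in[M]$, and *strictly feasible* if all these inequalities are strict.

Let $\mathcal S_0$ be the set of models with no feasible arm. For $i\in[K]$, let $\mathcal S_i$ be the set of models in which arm $i$ is strictly feasible and every other arm is either infeasible or of smaller quality. These $K+1$ sets are disjoint, and they are open because strict inequalities define them. Put
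$$
\mathcal S=\bigcup_{i=0}^K\mathcal S_i,\qquad k^*(\mu)=i\ \text{ and }\ \operatorname{Alt}(\mu)=\mathcal S\setminus\mathcal S_i\quad\text{for }\mu\in\mathcal S_i .
$$
The set $\operatorname{Alt}(\mu)$ is nonempty: exchange the best arm with another arm or, if there is no best arm, make one arm strictly feasible. If $q\ne0$, then $\mathcal S$ is dense, since its complement lies in finitely many hyperplanes.

An algorithm with stopping time $\tau_\delta$ and recommendation $\hat k$ is *$\delta$-PAC* if $\mathbb P_\mu(\tau_\delta<\infty)=1$ and $\mathbb P_\mu(\hat k\ne k^*(\mu))\le\delta$ for every $\mu\in\mathcal S$.

Besides textbook facts, we use only Ville's (1939) inequality: a nonnegative martingale starting at $1$ ever reaches the level $z>0$ with probability at most $1/z$.

## 3. Lower Bounds on the Sample Complexity

This section expresses $T^*(\mu)$ through a distance and explains why it is the optimal constant. The proof of the main theorem uses only Section 3.1.

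### 3.1. The complexity as a distance

Let $\Sigma$ be the probability simplex on the cells. For $w\in[0,\infty)^d$ and $\mu\in\mathcal S$, define
$$
\|z\|_w=\Big(\sum_a w_az_a^2\Big)^{1/2},\qquad D_\mu(w)=\inf_{\lambda\in\operatorname{Alt}(\mu)}\|\mu-\lambda\|_w .
$$
The characteristic time of WZZ is then
$$
T^*(\mu)=2/\gamma^2,\qquad \gamma=\sup_{w\in\Sigma}D_\mu(w).
$$

**Lemma 1.** *Let $\mu\in\mathcal S_i$.*

*(i) $D_\mu$ is concave and continuous on $\Sigma$, and its maximum $\gamma$ is positive.*

*(ii) $|D_x(w)-D_\mu(w)|\le\|x-\mu\|_\infty$ for all $x\in\mathcal S_i$ and $w\in\Sigma$.*

*Proof.* (i) As an infimum of continuous concave functions, $D_\mu$ is concave and upper semicontinuous. Fix $w\in\Sigma$ and $0<r<1$. Every $w'\in\Sigma$ close enough to $w$ satisfies $w'\ge r^2w$ coordinatewise, so $D_\mu(w')\ge rD_\mu(w)$. This gives lower semicontinuity. Since $\mathcal S_i$ is open, $D_\mu$ is positive at the uniform weights.

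(ii) We have $\operatorname{Alt}(x)=\operatorname{Alt}(\mu)$ and $\|\cdot\|_w\le\|\cdot\|_\infty$. Apply the triangle inequality for the seminorm $\|\cdot\|_w$. ∎

### 3.2. The lower bound and its explicit form

Write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws.

**Theorem 1.** *For $0<\delta\le1/2$ and $\mu\in\mathcal S$, every $\delta$-PAC algorithm satisfies $\mathbb E_\mu\tau_\delta\ge T^*(\mu)\,\mathrm{kl}(\delta,1-\delta)$. Consequently, $\liminf_{\delta\to0}\mathbb E_\mu\tau_\delta/\ln(1/\delta)\ge T^*(\mu)$.*

**Theorem 2.** *Let $q\neq0$ and $\mu\in\mathcal S_i$. Then $T^*(\mu)^{-1}=\frac12\max_{w\in\Sigma}D_\mu(w)^2$, where for $i=0$*
$$
D_\mu(w)^2=\min_{k\in[K]}\ \sum_{l\in[M]:\,\mu_{k,l}<0}w_{k,l}\mu_{k,l}^2,
$$
*and for $i\ge1$*
$$
D_\mu(w)^2=\min\Bigg\{\min_{l\in[M]}w_{i,l}\mu_{i,l}^2,\ \ \min_{k\ne i}\ \min_{\substack{\lambda:\ \lambda_k\ge\lambda_i\\ \lambda_{k,l}\ge0\ \forall l\in[M]}}\ \sum_{j\in\{i,k\}}\sum_{l\in[L]}w_{j,l}(\mu_{j,l}-\lambda_{j,l})^2\Bigg\}.
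$$

WZZ do not state the conditions $\delta\le1/2$ and $q\ne0$, which the usual arguments for these two results require. Theorem 3 needs neither.

### 3.3. Proofs of Theorems 1 and 2

For Theorem 1 we recall the change of measure of Kaufmann, Cappé and Garivier (2016). Write $\tau=\tau_\delta$ and assume $\mathbb E_\mu\tau<\infty$. Fix $\lambda\in\operatorname{Alt}(\mu)$ and let $v=\mu-\lambda$. The log-likelihood ratio of $\mu$ to $\lambda$ is
$$
\ell_t=\sum_{s\le t}v_{a_s}(X_s-\mu_{a_s})+\tfrac12\|v\|_{N(t)}^2 ,
$$
so optional stopping gives $\mathbb E_\mu\ell_\tau=\frac12\|v\|^2_{\mathbb E_\mu N(\tau)}$. For an event $B$ determined by time $\tau$, we have $\mathbb P_\lambda(B)=\mathbb E_\mu[e^{-\ell_\tau}\mathbf 1_B]$. Jensen's inequality then gives
$$
\mathbb E_\mu[\ell_\tau\mathbf 1_B]\ge\mathbb P_\mu(B)\ln\frac{\mathbb P_\mu(B)}{\mathbb P_\lambda(B)} .
$$
Add these bounds for $B=\{\hat k=k^*(\mu)\}$ and its complement. Since $\mathbb P_\mu(B)\ge1-\delta\ge\delta\ge\mathbb P_\lambda(B)$, we get $\frac12\|v\|^2_{\mathbb E_\mu N(\tau)}\ge\mathrm{kl}(\delta,1-\delta)$. The infimum of the left side over $\lambda$ is at most $\mathbb E_\mu\tau/T^*(\mu)$. ∎

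For Theorem 2, write the complement of $\mathcal S_i$ as a finite union of polyhedra. For $i=0$ these are the sets $\{k\text{ is feasible}\}$. For $i\ge1$ they are $\{\lambda_{i,l}\le0\}$ for $l\in[M]$, and $\{k\text{ is feasible},\ \lambda_k\ge\lambda_i\}$ for $k\ne i$. Each has nonempty interior and $\mathcal S$ is dense, so the closure of $\operatorname{Alt}(\mu)$ is their union. Thus $D_\mu(w)$ is the smallest of the distances from $\mu$ to these polyhedra. The distances are attained, because linear images of polyhedra are closed. Their squares are the displayed terms. ∎

## 4. The Algorithm and Its Complexity Analysis

We now describe the algorithm of WZZ, prove one lemma about each of its two rules, and deduce the main theorem.

### 4.1. The sampling rule

Call $t$ *regular* if every cell has been sampled by time $t$ and $\hat\mu(t)\in\mathcal S$. At a regular time, let $w_t$ be any maximizer of $D_{\hat\mu(t)}$ on $\Sigma$. At other times the plug-in problem is undefined, and we allow any $w_t\in\Sigma$.

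Let $\tilde w_t$ be any $\ell^\infty$ projection of $w_t$ onto $\{w\in\Sigma:\min_aw_a\ge\varepsilon_t\}$, where $\varepsilon_t=\frac12(d^2+t)^{-1/2}$. The next cell is
$$
a_{t+1}\in\arg\max_a\Big(\sum_{s=0}^t\tilde w_{s,a}-N_a(t)\Big).
$$
All choices are measurable functions of the past. The rule does not involve $\delta$, so we let it run forever and define all the stopping times on this one run.

The next lemma is a form of Lemma 7 of Garivier and Kaufmann (2016).

**Lemma 2.** *Let $\bar w_t=\frac1t\sum_{s=0}^{t-1}w_s$. For all $t\ge1$,*
$$
\min_aN_a(t)>\sqrt t-2d,\qquad \|N(t)/t-\bar w_t\|_\infty\le 2d/\sqrt t .
$$

*Proof.* The coordinates of $\Delta(t)=\sum_{s<t}\tilde w_s-N(t)$ sum to zero. We obtain $\Delta(t+1)$ by subtracting $1$ from a largest coordinate of $\Delta(t)+\tilde w_t$. That coordinate is positive, because the coordinates sum to $1$. By induction all coordinates of $\Delta(t)$ are at least $-1$, and hence at most $d-1$.

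Comparison with an integral gives $\sqrt t-d\le\sum_{s<t}\varepsilon_s\le\sqrt t$. Therefore $N_a(t)\ge\sqrt t-d-(d-1)$. Next, $(1-d\varepsilon_s)w_s+\varepsilon_s\mathbf 1$ is a candidate for the projection, so $\|\tilde w_s-w_s\|_\infty\le d\varepsilon_s$. Therefore $\|N(t)-t\bar w_t\|_\infty\le d+d\sqrt t$. ∎

### 4.2. The stopping rule and its threshold

At regular times the stopping statistic is
$$
Z(t)=\tfrac12\inf_{\lambda\in\operatorname{Alt}(\hat\mu(t))}\|\hat\mu(t)-\lambda\|_{N(t)}^2=\tfrac t2\,D_{\hat\mu(t)}\big(N(t)/t\big)^2. \tag{1}
$$
At other times set $Z(t)=0$. Given a positive threshold $\beta$, the algorithm stops at $\tau_\delta=\inf\{t\ge d:Z(t)>\beta(t,\delta)\}$ and recommends $k^*(\hat\mu(\tau_\delta))$. Define
$$
\beta_0(t,\delta)=2L\Big[u+\ln(1+u)+4+3\ln\Big(1+\ln\frac t{2L}\Big)\Big],\qquad u=\frac{\ln(K/\delta)}{2L}. \tag{2}
$$

**Lemma 3.** *Fix a set $J$ of $2L$ cells. With probability at least $1-\delta/K$, at all regular times $t$,*
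$$
\tfrac12\sum_{a\in J}N_a(t)\big(\hat\mu_a(t)-\mu_a\big)^2\le\beta_0(t,\delta).
$$

*Proof.* Put $b=2+u$ and $\xi_a(t)=\sum_{s\le t:\,a_s=a}(X_s-\mu_a)$. Define a probability measure $\nu$ and processes $G_a$ by
$$
\nu=\sum_{j\ge0}\frac{\mathcal N(0,be^{-j})}{(j+1)(j+2)},\qquad G_a(t)=\int e^{\theta\xi_a(t)-\theta^2N_a(t)/2}\,\nu(d\theta).
$$
The product $\prod_{a\in J}G_a(t)$ is a mixture of likelihood ratios against $\mu$, so it is a nonnegative martingale starting at $1$. By Ville's inequality, with probability at least $1-\delta/K$,
$$
\sum_{a\in J}\ln G_a(t)\le 2Lu\quad\text{for all }t. \tag{3}
$$

Write $n=N_a(t)\ge1$ and $y_a=\xi_a(t)^2/(2n)$, so that the sum to be bounded is $\sum_{a\in J}y_a$. Integration against $\mathcal N(0,v)$ in place of $\nu$ gives
$$
(1+nv)^{-1/2}\exp\Big(\frac{nv}{1+nv}\,y_a\Big).
$$
Keep only the component $j=\lfloor\ln n\rfloor$ of $\nu$. Its weight is at least $\frac12(1+\ln n)^{-2}$, and its variance satisfies $b\le nv\le eb$. Since $1+eb\le7(1+u)$,
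$$
\frac b{1+b}\,y_a\le\ln G_a(t)+2\ln(1+\ln n)+\tfrac12\ln\big(28(1+u)\big).
$$
Sum over $J$, apply (3), and multiply by $1+1/b$. As $1+1/b\le\frac32$ and $u/b\le1$,
$$
\sum_{a\in J}y_a\le2L\Big[u+1+\tfrac34\ln\big(28(1+u)\big)\Big]+3\sum_{a\in J}\ln\big(1+\ln N_a(t)\big).
$$
This is at most $\beta_0(t,\delta)$, because $\frac34\ln28<3$ and $n\mapsto\ln(1+\ln n)$ is increasing and concave. ∎

### 4.3. The convergence result

Consider thresholds such that, for some nonnegative functions $g$ and $h$,
$$
\ln(1/\delta)\le\beta(t,\delta)\le g(\delta)+h(t),\qquad \lim_{\delta\to0}\frac{g(\delta)}{\ln(1/\delta)}=1,\qquad\lim_{t\to\infty}\frac{h(t)}t=0. \tag{4}
$$
The threshold $\beta_0$ satisfies (4), and it has the order $O(L\ln\ln t+\ln(K/\delta))$ specified by WZZ.

**Theorem 3.** *Suppose that $\beta$ satisfies (4). For every $\mu\in\mathcal S$, the ratio $\tau_\delta/\ln(1/\delta)$ tends to $T^*(\mu)$ almost surely and in $L^1$ as $\delta\to0$. In particular,*
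$$
\lim_{\delta\to0}\frac{\mathbb E_\mu\tau_\delta}{\ln(1/\delta)}=T^*(\mu).
$$
*If also $\beta\ge\beta_0$, the algorithm is $\delta$-PAC for every $\delta\in(0,1)$.*

*Proof.* Fix $\mu\in\mathcal S_i$ and put $c=\gamma^2/2=1/T^*(\mu)$.

**Step 1: growth of the statistic.** Take $\eta\in(0,\gamma/5)$ so small that $\|x-\mu\|_\infty\le\eta$ implies $x\in\mathcal S_i$. Call $n\ge1$ *bad* if, for some cell $a$, the average of its first $n$ variables differs from $\mu_a$ by more than $\eta$. Let $m$ be the supremum of the bad integers, or $0$ if there are none. The Gaussian tail bound gives
$$
\mathbb E_\mu m^2\le\sum_{n\ge1}n^2\,\mathbb P_\mu(n\text{ is bad})\le2d\sum_{n\ge1}n^2e^{-n\eta^2/2}<\infty .
$$
Thus the integer $\rho=(m+2d)^2$ has finite mean.

Let $s\ge\rho$. By Lemma 2 every cell has more than $m$ samples, so $\|\hat\mu(s)-\mu\|_\infty\le\eta$ and $s$ is regular. Lemma 1(ii) gives
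$$
|D_{\hat\mu(s)}-D_\mu|\le\eta\ \text{ on }\Sigma,\qquad\text{and therefore}\qquad D_\mu(w_s)\ge\gamma-2\eta, \tag{5}
$$
because $w_s$ maximizes $D_{\hat\mu(s)}$.

By Lemma 2 and the uniform continuity of $D_\mu$, there is a deterministic $t_\eta$ such that $|D_\mu(N(t)/t)-D_\mu(\bar w_t)|\le\eta$ for $t\ge t_\eta$. For $t\ge t_\eta+\gamma\rho/\eta$, concavity and nonnegativity of $D_\mu$ now give
$$
\gamma\ \ge\ D_\mu\Big(\frac{N(t)}t\Big)\ \ge\ \frac1t\sum_{s=0}^{t-1}D_\mu(w_s)-\eta\ \ge\ \Big(1-\frac\rho t\Big)(\gamma-2\eta)-\eta\ \ge\ \gamma-4\eta . \tag{6}
$$
By (1), (5) and (6), we have $|\sqrt{2Z(t)/t}-\gamma|\le5\eta$ for these $t$. Since $\eta$ can be arbitrarily small, for every $\kappa>0$ there is a random variable $\sigma$ with
$$
\mathbb E_\mu\sigma<\infty\qquad\text{and}\qquad|Z(t)-ct|\le\kappa t\quad\text{for all }t\ge\sigma. \tag{7}
$$

**Step 2: the stopping time.** Take $\kappa<c/2$. After adding a constant to $\sigma$, we may assume that $\sigma\ge d$ and that $h(t)\le\kappa t$ for $t\ge\sigma$. Let $V=\max_{t<\sigma}Z(t)$, which is almost surely finite.

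Every integer $t>\sigma+g(\delta)/(c-2\kappa)$ satisfies
$$
Z(t)\ge(c-\kappa)t>g(\delta)+\kappa t\ge\beta(t,\delta).
$$
So $\tau_\delta$ is finite, and at that time $\ln(1/\delta)<Z(\tau_\delta)\le V+(c+\kappa)\tau_\delta$. Hence
$$
\frac{\ln(1/\delta)-V}{c+\kappa}\ \le\ \tau_\delta\ \le\ \frac{g(\delta)}{c-2\kappa}+\sigma+1. \tag{8}
$$
Neither $\sigma$ nor $V$ depends on $\delta$. Divide by $\ln(1/\delta)$, let $\delta\to0$, and then let $\kappa\to0$ along a sequence. This proves almost sure convergence to $1/c$. For one fixed $\kappa$ and all small $\delta$, (8) bounds the ratio by $\sigma$ plus a constant. Dominated convergence gives the $L^1$ limit.

**Step 3: correctness.** Fix one of the $K$ wrong answers $j\in\{0,\dots,K\}\setminus\{i\}$. Choose two arms that include the nonzero members of $\{i,j\}$, and let $J$ be their $2L$ cells. The answer $j$ is wrong for $\mu$ for one of three reasons:

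- $j=0$, but arm $i$ is strictly feasible;
- arm $j$ is infeasible;
- arm $i$ is strictly feasible and has larger quality than arm $j$.

Suppose that the algorithm stops at time $t$ and recommends $j$. Let $\lambda$ equal $\mu$ on $J$ and $\hat\mu(t)$ elsewhere. Each reason above consists of strict inequalities in the coordinates $J$, so it rules out the answer $j$ throughout a neighborhood of $\lambda$.

Moreover, $\lambda$ lies in the closure of $\mathcal S$. For $q\ne0$ this follows from density. For $q=0$, the only arm that can be feasible in $\hat\mu(t)$ is $j$, and the only one in $\mu$ is $i$, so $\lambda\in\mathcal S_i$.

Thus $\lambda$ lies in the closure of $\operatorname{Alt}(\hat\mu(t))$, and
$$
\beta_0(t,\delta)<Z(t)\le\tfrac12\|\hat\mu(t)-\lambda\|_{N(t)}^2=\tfrac12\sum_{a\in J}N_a(t)\big(\hat\mu_a(t)-\mu_a\big)^2 .
$$
By Lemma 3 this has probability at most $\delta/K$. Summing over $j$ completes the proof. ∎

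**Remark 1 (the threshold cited by WZZ).** With rank $2L$ and $K+1$ answers, the threshold of Kaufmann and Koolen (2021, Proposition 21) is (2) with $u+\ln(1+u)+4$ replaced by
$$
\mathcal C_{\exp}(u)=2\tilde h_{3/2}\Big(\frac{H(1+u)+\ln(\pi^2/3)}2\Big)\sim u\qquad(u\to\infty).
$$
Here $H$ is the inverse of $z\mapsto z-\ln z$ on $[1,\infty)$. Depending on $y$, the value $\tilde h_{3/2}(y)$ is either $H(y)e^{1/H(y)}$ or $\frac32(y-\ln\ln\frac32)$. Both expressions are at least $y+1$, and $H(y)\ge y+\ln y$. Hence $\mathcal C_{\exp}(u)\ge u+\ln(1+u)+4$, and both parts of Theorem 3 apply to that threshold.

**Remark 2 (the experimental threshold).** WZZ run their experiments with the smaller threshold $\ln((1+\ln t)/\delta)$. It satisfies (4), so the limit holds for it, but it is not $\delta$-PAC in general. Take $K=2$, $M=L$, $q_l=1/L$, $\mu_{1,l}=1$ and $\mu_{2,l}=-1$, and use uniform weights until each cell has been sampled once. Fix $\delta$ and let $L\to\infty$. By the law of large numbers, with probability tending to one, both arms look infeasible at time $2L$ and
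$$
Z(2L)=\tfrac12\min_k\sum_l\min\{\hat\mu_{k,l}(2L),0\}^2
$$
exceeds a fixed positive multiple of $L$. The algorithm then stops with the wrong answer $0$.

## 5. Comparison with Earlier Proofs

The table lists how each argument handles the main tasks in the sample complexity analysis.

| Task | Degenne and Koolen (2019), used by WZZ | Poiani et al. (2025) | This note |
|---|---|---|---|
| Replace $\hat\mu$ by $\mu$ | Berge's theorem, an extension of it, and upper hemicontinuity of the maximizers | Perturbation bounds for divergences, assuming bounded means | Triangle inequality, (5) |
| Combine the weights | Convergence to the convex set of maximizers | Summed information with explicit error terms | Concavity, (6) |
| Pass to the expectation | Concentration events for each horizon | Self-normalized concentration events for each horizon | $\mathbb E_\mu m^2<\infty$ |
| Bound the limit from below | Separate change of measure | Separate change of measure | The same estimate, (8) |

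The main saving comes from taking the square root. The effect on $\|\mu-\lambda\|_w^2$ of perturbing $\mu$ grows with $\lambda$, whereas the effect on $\|\mu-\lambda\|_w$ is bounded uniformly in $\lambda$ and $w\in\Sigma$. This step uses the Gaussian model of WZZ. The two earlier arguments also treat other exponential families, and Poiani et al. obtain explicit bounds at fixed $\delta$, which we do not.

## 6. Conclusion

The optimality theorem for BAICS has a short proof from first principles. Once the sample means stay accurate, every plug-in allocation is nearly optimal, and concavity passes this property to their average. The time needed for this to happen has finite mean, which determines the stopping time to first order, almost surely and in expectation. Correctness follows from Ville's inequality applied to two arms at a time.

## References

Bechhofer RE (1954) A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Annals of Mathematical Statistics* 25:16–39.

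Chernoff H (1959) Sequential design of experiments. *Annals of Mathematical Statistics* 30:755–770.

Degenne R, Koolen WM (2019) Pure exploration with multiple correct answers. *Advances in Neural Information Processing Systems* 32.

Degenne R, Koolen WM, Ménard P (2019) Non-asymptotic pure exploration by solving games. *Advances in Neural Information Processing Systems* 32.

Garivier A, Kaufmann E (2016) Optimal best arm identification with fixed confidence. *Conference on Learning Theory*, 998–1027.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17:1–42.

Kaufmann E, Koolen WM (2021) Mixture martingales revisited with applications to sequential tests and confidence intervals. *Journal of Machine Learning Research* 22(246):1–44.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

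Poiani R, Bernasconi M, Celli A (2025) Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.

Qin C, Klabjan D, Russo D (2017) Improving the expected improvement algorithm. *Advances in Neural Information Processing Systems* 30.

Robbins H (1970) Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41:1397–1409.

Tuynman A, Degenne R (2025) The batch complexity of bandit pure exploration. arXiv:2502.01425.

Ville J (1939) *Étude critique de la notion de collectif* (Gauthier-Villars).

Wu Y, Zheng Z, Zhu T (2023) Best arm identification with fairness constraints on subpopulations. arXiv:2304.04091.

Xue B, Cheng J, Wan Y, Qiu S (2026) When more objectives make identification easier: The role of preferences and feedback. arXiv:2610.18577.

Zhu T, Wu Y, Zheng Z (2026) Selection of the best policy under fairness constraints for subpopulations. arXiv:2605.09945.
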